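# What a self-consistent Hankel model can hide

Claude

*Autonomous unpublished manuscript*

**Abstract.** A noisy Hankel model can be checked by replaying the input that built it. We ask how much error this self-consistency test can miss. The plant is stable, single-input single-output, of order $n$, and probed from rest by $N$ samples of Gaussian white noise. Fix a depth $L\ge n+2$ and put $k=\lfloor (L-n)/2\rfloor$. Among stable models whose replay error tends to zero, the largest ratio of fresh-input to replay mean-square error is asymptotic to an explicit constant times $(\log N)^{2k-1}$. The worst models contain a resonance shaped by a Chebyshev polynomial. Under white Gaussian measurement noise, we also find the exact asymptotics of the worst fresh-input error among stable models that fit the measurements at least as well as the plant. For growing depth $L=o(N)$, the worst ratio is subpolynomial in $N$ exactly when $L=o(\log N)$.

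## 1. Introduction

Consider a stable, minimal, single-input single-output plant of order $n$,
$$x_{t+1}=Ax_t+Bu_t,\qquad \hat y_t=Cx_t,\qquad x_0=0,$$
driven by independent standard normal inputs $u_0,\dots,u_{N-1}$. The measurements are $y=\hat y+\omega$. Let $H_L(z)=(z_{i+j})$ be the $L\times(N-L+1)$ Hankel matrix of a signal $z$. The data define a model of depth $L$, whose rollout from rest is
$$\tilde y_t=[\,y_L\ \cdots\ y_N\,]\begin{bmatrix}H_L(u)\\H_L(y)\end{bmatrix}^{+}\begin{bmatrix}u_{t-L:t-1}\\ \tilde y_{t-L:t-1}\end{bmatrix}.\tag{1}$$
Lawrence et al. (2024) choose the depth, and compare ways of preprocessing the data, through a *self-consistency test*: run (1) on the original input and see whether the output comes back. Their experiments report the square root of
$$E_{\rm self}=\frac1N\sum_{t=1}^N(\tilde y_t-\hat y_t)^2 .$$
A model is built for use on other inputs, however. Let $E_{\rm fresh}$ be the expectation of the same error when the model is frozen and $u$ is replaced by an independent copy. *If $E_{\rm self}$ is small, how large can $E_{\rm fresh}$ be?*

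For a model chosen independently of $u$, the two errors agree in expectation. A Hankel model has seen $u$, and any poles it does not need for the plant can sit where that particular input is weak. We compute how much this can conceal. For stable models, two surplus rows give a worst-case factor $2\log N$, and four give $\frac{16}{81}\log^3N$. At any fixed depth, a stability margin much larger than $(\log N)/N$ removes the effect.

Apart from Lawrence et al. (2024), the closest works are Ziemann and Tu (2022) and Stamouli et al. (2024), which also pass from the training trajectory to a fresh one. The former assume hypercontractivity and control of the dependence in the data. The latter obtain the parametric rate for compact, identifiable model classes. Our class has no fixed stability margin, and surplus depth makes it unidentifiable. We show that no constant factor compares the two errors on this class, and we find the factor that does. Section 4 discusses other work.

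## 2. Background

**Notation.** Put $\Lambda=\log N$. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$, for a fixed plant. We identify a sequence $h$ with $h(q)=\sum_{j\ge0}h_jq^j$. It has *order at most $m$*, with *poles* $\lambda_i$, if $h(q)$ is a polynomial of degree less than $m$ divided by $\prod_{i=1}^m(1-\lambda_iq)$. The complex sequences of this form with all $|\lambda_i|<1$ make up $\mathcal H_m$. We write
$$\|h\|_r^2=\sum_j r^{2j}|h_j|^2,\qquad \|h\|^2=\sum_j|h_j|^2,\qquad \|h\|_*=\|h\|_\varrho,\quad \varrho=e^{-1/N},$$
$$S(h)=\sum_{t<N}|(h*u)_t|^2,\qquad V(h)=\sum_{j<N}(N-j)|h_j|^2 .$$
For deterministic $h$, $V(h)=\mathbb ES(h)$. Let $g_j=CA^jB$, and let $\tilde g$ be the corresponding impulse response of (1). Then $NE_{\rm self}=S(\tilde g-g)$ and $NE_{\rm fresh}=V(\tilde g-g)$. From now on, $c$ and $C$ denote positive constants.

**Willems' fundamental lemma.**

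**Theorem 1** (Willems et al., 2005). *Let $(u,y)$ be a trajectory of a controllable system of order $n'$, and let $H_{L+n'}(u)$ have full row rank. Then the columns of $H=\begin{bmatrix}H_L(u)\\H_L(y)\end{bmatrix}$ span its trajectories of length $L$.*

Every model (1) has order at most $L$. Conversely, let $\tilde g$ be any real sequence of order at most $L\le N/4$, and let $y$ be its response to $u$. Its difference equation gives $[y_L\cdots y_N]=\vartheta H$. Almost surely $H_{2L}(u)$ has full row rank, so $\vartheta HH^+$ agrees with $\vartheta$ on all trajectories of $\tilde g$. Hence (1) returns $\tilde g$.

As the noise or the preprocessing of $y$ varies, the Hankel models are therefore exactly the real systems of order at most $L$. For $a=a_N\ge0$, let $\mathcal G_L(a)$ consist of those whose transfer function has all its poles in $|\lambda|<e^{-a/N}$. Taking $a=0$ asks only for stability.

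**Tools for analysis.** We use three standard facts.

*1. Causality.* If stable causal filters $F_i$ satisfy $\sum_i|F_i|^2\le K$ on the unit circle, then
$$\sum_iQ(F_ih)\le K\,Q(h),\qquad Q\in\{S,V\}.\tag{2}$$

*2. Gaussian estimates.* For symmetric $M$, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that
$$\Pr(|u^\top Mu-\operatorname{tr}M|>t)\le2\exp\big(-c\min\{t^2/\|M\|_F^2,\ t/\|M\|\}\big).$$
Also, $\max_{|q|\le1}|u(q)|^2\le CN\Lambda$ w.h.p. (Salem and Zygmund, 1954). On that event, every sequence satisfies
$$S(h)+V(h)\le CN\Lambda\sum_{j<N}|h_j|^2\le CN\Lambda\|h\|_*^2.\tag{3}$$

*3. Orthonormal bases.* The sequences with given stable poles have the Takenaka–Malmquist basis (see Ninness and Gustafsson, 1997)
$$\phi_i(q)=\frac{\sqrt{1-|\lambda_i|^2}}{1-\lambda_iq}\prod_{l<i}\frac{q-\bar\lambda_l}{1-\lambda_lq}.$$
By Cauchy–Schwarz, on $|q|=1$,
$$|h(q)|^2\le\|h\|^2\sum_iP_{\lambda_i}(q),\qquad P_\lambda(q)=\frac{1-|\lambda|^2}{|1-\lambda q|^2}.\tag{4}$$
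The logarithmic derivative of $\phi_i$ in $\lambda_l$ is $O(1/(1-|\lambda_l|))$ on the circle, so the basis is Lipschitz in the hyperbolic metric. Thus, for fixed $m$, if the poles range over $K$ hyperbolic balls of radius $\eta$, the unit sphere has a $C\eta$-net of size $(CK/\eta^2)^m$. The same holds for $\|\cdot\|_*$, with $\varrho\lambda_i$ in place of $\lambda_i$.

## 3. Main results

We first fix the depth and allow arbitrary noise. We then turn to white noise, and finally let the depth grow.

### 3.1 The cost of surplus depth

Fix any positive tolerance $\tau_N\to0$, and define
$$R(L,a)=\sup\Big\{\frac{E_{\rm fresh}}{E_{\rm self}}:\ \tilde g\in\mathcal G_L(a),\ 0<E_{\rm self}\le\tau_N\Big\},\qquad v_k(a)=\int_0^1\frac{(1-t)\,t^{2k-2}e^{-2at}}{(k-1)!^2}\,dt .$$

**Theorem 2.** *Fix $L\ge n+2$ and let $k=\lfloor(L-n)/2\rfloor$.*

*(a) If $a=o(\log N)$, then w.h.p.*
$$R(L,a)=(1+o(1))\,v_k(a)\Big(\frac{4\log N}{2k-1}\Big)^{2k-1}.$$

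*(b) If $a/\log N\to\infty$, then w.h.p. $E_{\rm fresh}=(1+o(1))E_{\rm self}$ uniformly over $\mathcal G_L(a)$.*

All proofs follow the conclusion. The idea here is that an accurate model spends $n$ poles on the plant, which leaves $k$ conjugate pairs. We show that distant groups of poles act independently, so the worst model puts all the pairs at one frequency. There are about $N$ frequencies to choose from, and the worst one realizes a small-ball event of probability about $1/N$.

A Riccati equation then gives a sharp bound over all shapes of the resonance. In a rescaled Laplace variable centered at that frequency, the bound is attained asymptotically by
$$\frac{i\kappa}{s}\,\mathsf U_{k-1}\Big(\frac{i\kappa}{s}\Big),\tag{5}$$
where $\kappa\asymp\log N$ and $\mathsf U_{k-1}$ is the Chebyshev polynomial of the second kind.

By Section 2, each extremal model arises from noise of mean square at most $\tau_N$, and its rollout matches the *measured* output exactly. Nothing in the replay reveals the resonance.

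### 3.2 When the noise is white too

In practice the rollout is compared with $y$, since $\hat y$ is unavailable. Say that a model *passes* if it scores at least as well as the plant:
$$\sum_{t=1}^N(y_t-\tilde y_t)^2\le\sum_{t=1}^N(y_t-\hat y_t)^2 .$$

**Theorem 3.** *Let $L$, $k$ and $a$ be as in Theorem 2(a). Let the $\omega_t$ be independent $\mathcal N(0,\sigma^2)$ variables, independent of $u$, with $\sigma>0$ fixed. Then w.h.p.*
$$\sup\{E_{\rm fresh}:\ \tilde g\in\mathcal G_L(a)\text{ passes}\}=(2+o(1))\,v_k(a)\,\frac{\sigma^2}{N}\Big(\frac{2\log N}{k}\Big)^{2k}.$$

For $L=n+2$ and $a=0$, this is $4\sigma^2\log^2N/N$. The worst frequency now needs two coincidences: the input is weak there, and the noise resembles the response of the resonance. The optimal probabilities for these events are about $N^{-1+1/(2k)}$ and $N^{-1/(2k)}$.

### 3.3 Growing depth

**Theorem 4.** *If $L\to\infty$ and $L=o(N)$, then w.h.p.*
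$$\frac{e^{L/25}}{\log N}\le R(L,0)\le N^{o(1)}e^{12L}.$$

In this range, the test loses only a factor $N^{o(1)}$ exactly when $L=o(\log N)$. If $L/\log N\to\infty$, the loss exceeds every power of $N$.

The lower bound uses a different mechanism from Theorem 2. A zero of the input polynomial conceals an unstable pole, and many stable poles imitate that pole over the experiment. Without a stability requirement no imitation is needed, and the proof gives a ratio of at least $ce^{N/\log N}/\log N$ already at $L=n+2$.

These are worst-case results. The upper bounds apply however the model was obtained. The lower bounds do not say that (1), applied to raw data with white noise, typically selects a worst model.

## 4. More related work

Coulson et al. (2023) quantify persistency of excitation through singular values. Kaviani et al. (2024) and Jin and Coulson (2026) bound the sensitivity of data-driven predictions over a window contained in the Hankel matrix. Our rollouts last for the whole experiment, which is why lightly damped poles matter.

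Classical uniform convergence results for identification criteria assume uniform stability (Ljung, 1978; Campi and Weyer, 2002). Shah et al. (2012) assume a known stability radius. Simchowitz et al. (2019) and Ghai et al. (2020) allow marginally stable plants, but they study particular estimators of Markov parameters or one-step predictions.

Small-ball asymptotics for a single integrated Brownian motion are known (Chen and Li, 2003; Gao et al., 2003). Balancing such a probability against the number of locations follows Csörgő and Révész (1979). Here one must also optimize over a data-dependent filter, and for $k\ge3$ the filter (5) is not a chain of integrators. Lemma 7 uses the return-difference identity of Kalman (1964), together with a triangular expansion in the spirit of Potapov's factorization. Zeros of Gaussian polynomials near the circle were studied by Shepp and Vanderbei (1995), and (15) is an inequality of Turán type.

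## 5. Conclusion

At fixed depth, replaying a Gaussian input validates a stable Hankel model of a stable plant up to a polylogarithmic factor, which is set by the surplus depth. Checking for a stability margin much larger than $(\log N)/N$ removes that factor. We have not determined the limit for $a\asymp\log N$, or the exact exponential rate in Theorem 4.

## Proof of Theorem 2

Put $m=L+n$. Constants may depend on $m$. We will use
$$|1-(1-\delta)w|\ge\max\{\delta,\ |1-w|/2\}\qquad(|w|\le1,\ 0<\delta<1).\tag{6}$$

### Coarse bounds

**Lemma 5.** *For every fixed $m$, the following hold w.h.p.*

*(i) If $N\delta/\Lambda\to\infty$, then $S(h)$ and $V(h)$ both equal $(1+o(1))N\|h\|^2$, uniformly over $h\in\mathcal H_m$ with poles in $|\lambda|\le1-\delta$.*

*(ii) Every $h\in\mathcal H_m$ satisfies $S(h)\ge cN\Lambda^{-4m}\|h\|_*^2$ and $S(h)\ge cN\|h\|_{1/2}^2$.*

*Proof.* (i) Let $\|h\|=1$. By (4), $|h(q)|^2\le2m/\delta$ on the circle. The Hankel operator $(h_{i+j+1})$ has rank at most $m$ and squared Frobenius norm $\sum j|h_j|^2$. Hence
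$$0\le N-V(h)\le\sum_j j|h_j|^2\le2m^2/\delta=o(N).$$
The matrix of the quadratic form $u\mapsto S(h)$ is positive semidefinite, with trace at most $N$ and norm at most $2m/\delta$. Thus $\Pr(|S-V|>\epsilon N)\le2e^{-c\epsilon^2N\delta}$. Take a union bound over a $\Lambda^{-1}$-net of size $N^C$, and extend by (3).

(ii) Put $\delta=\Lambda^2/N$ and
$$F(q)=\prod_i\frac{1-\lambda_iq}{1-(1-\delta)\lambda_iq}.$$
By (6), $|F|\le2^m$. So (2) and (i) give $S(h)\ge4^{-m}S(Fh)\ge cN\|Fh\|^2$. Finally, $|1/F|\le(1+\delta/(1-r))^m$ on $|q|=r$. Take $r=\varrho$ and $r=1/2$. ∎

Part (i), applied to $\tilde g-g$, proves Theorem 2(b). From now on $a=o(\Lambda)$. Set
$$\bar a=\max(a,1),\qquad \eta=\Lambda^{-2m-2},\qquad \nu=16m+12,\qquad \beta=\nu(m^2+2).$$
Note that $v_p(a)\asymp\bar a^{1-2p}$. By (3) and Lemma 5(ii), for $h\in\mathcal H_m$,
$$\|h-h'\|_*\le C\eta\|h\|_*\quad\Longrightarrow\quad S(h-h')+V(h-h')\le C\Lambda^{-3}S(h).\tag{7}$$
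It therefore suffices to bound $V/S$ on $C\eta$-nets.

### Separating resonances

**Lemma 6.** *W.h.p. the following holds for all $|\zeta|=1$, $\Lambda\le Nr\le\Lambda^\beta$ and $h',h''\in\mathcal H_m$. Suppose the poles of $h'$ lie within $2r$ of $\zeta$, and those of $h''$ lie at distance at least $\Lambda^\nu r/2$ from $\zeta$. Then, for $Q\in\{S,V\}$,*
$$|Q(h'+h'')-Q(h')-Q(h'')|\le\Lambda^{-1}\big(S(h')+S(h'')\big).$$

*Proof.* Let $\delta=\Lambda^{\nu/2}r$ and $W(q)=\delta/(1-(1-\delta)\zeta q)$. For $|w|=1$,
$$|1-(1-\delta)w|^2=\delta^2+(1-\delta)|1-w|^2 .$$
Hence $|W|^2+|1-W|^2\le1$ on the circle, and so on the disc. Equivalently, $|W|^2\le\operatorname{Re}W$, or $|1-W|^2\le\operatorname{Re}(1-W)$.

Apply (4) to $h''(\varrho q)$, and use Poisson's formula and (6):
$$\|Wh''\|_*^2\le\|h''\|_*^2\sum_i\operatorname{Re}W(\varrho^2\bar\lambda_i)\le C\Lambda^{-\nu/2}\|h''\|_*^2 .$$
Since $|1-W(q)|\le|1-\zeta q|/\delta$, the same argument gives $\|(1-W)h'\|_*^2\le C\Lambda^{-\nu/2}\|h'\|_*^2$.

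Put $D=\|h'\|_*+\|h''\|_*$. Then $W(h'\pm h'')$ and $(1-W)(h'\pm h'')$ lie within $C\Lambda^{-\nu/4}D$ of $h'$ and $\pm h''$, respectively. By (2) and (3),
$$Q(h'\pm h'')\ge Q(h')+Q(h'')-CN\Lambda^{1-\nu/4}D^2 .$$
By Lemma 5(ii), the error term is at most $C\Lambda^{-2}(S(h')+S(h''))$. The parallelogram law gives the reverse inequality. ∎

### The extremal inequality

Let $f(t)=\mathsf c^*e^{\mathsf At}\mathsf b$ be a complex continuous-time impulse response, with $\mathsf A$ Hurwitz and Laplace transform $\hat f$. Define
$$J(f)=\frac1{2\pi}\int_{\mathbb R}\log\big(1+|\hat f(i\xi)|^2\big)\,d\xi,\qquad \mathcal V(f)=\int_0^1(1-t)|f(t)|^2dt .$$

**Lemma 7.** *If $f$ has order at most $p$ and its poles satisfy $\operatorname{Re}s_i\le-a$, then, with $J=J(f)$,*
$$\mathcal V(f)^{1/2}\le2^{p-1}(J/p)^p\,v_p(a)^{1/2}+C_pJ^{1/2}(1+J/\bar a)^{p-1}.$$

*Proof.* For a minimal realization, the Riccati equation
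$$\mathsf A^*X+X\mathsf A+\mathsf c\mathsf c^*-X\mathsf b\mathsf b^*X=0$$
has a stabilizing solution $X>0$. Change coordinates so that $X=I$, and then make $\mathsf A$ upper triangular by a unitary change. Now $\mathsf A+\mathsf A^*=\mathsf b\mathsf b^*-\mathsf c\mathsf c^*$, which gives
$$1+|\hat f(i\xi)|^2=|1+\mathsf b^*(i\xi-\mathsf A)^{-1}\mathsf b|^2=\left|\frac{\det(i\xi-\mathsf A+\mathsf b\mathsf b^*)}{\det(i\xi-\mathsf A)}\right|^2 .$$
The principal value of $\frac1{2\pi}\int\log\big|\frac{i\xi-s'}{i\xi-s}\big|^2d\xi$ is $|\operatorname{Re}s'|-|\operatorname{Re}s|$. Both $\mathsf A$ and $\mathsf A-\mathsf b\mathsf b^*$ are Hurwitz, so comparing traces yields $J=\sum_i\kappa_i$, where $\kappa_i=|\mathsf b_i|^2$.

Put $\delta_i=-\operatorname{Re}s_i$, $\gamma_i=|\mathsf c_i|^2=\kappa_i+2\delta_i$ and $e_i(t)=e^{-\delta_it}$. For $i<j$ we have $|\mathsf A_{ij}|\le2\sqrt{\gamma_i\gamma_j}$. Solving the triangular system by variation of constants gives
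$$|f|\le\sum_{r\le p}\ \sum_{i_1<\dots<i_r}2^{r-1}(\gamma_{i_1}e_{i_1})*\cdots*(\gamma_{i_{r-1}}e_{i_{r-1}})*(\sqrt{\gamma_{i_r}\kappa_{i_r}}\,e_{i_r}).$$
Expand this using $\gamma_i=\kappa_i+2\delta_i$ and $\sqrt{\gamma_i\kappa_i}\le\kappa_i+\sqrt{2\delta_i\kappa_i}$. The term with $p$ factors $\kappa_ie_i$, if present, is at most
$$2^{p-1}(J/p)^p\,\frac{t^{p-1}e^{-at}}{(p-1)!}$$
by the inequality of arithmetic and geometric means.

On $[0,1]$, the functions $\kappa_ie_i$ and $2\delta_ie_i$ have $L^1$ norms at most $J/\bar a$ and $2$. The functions $\kappa_ie_i$ and $\sqrt{2\delta_i\kappa_i}\,e_i$ have $L^2$ norms at most $J/\sqrt{\bar a}$ and $\sqrt J$. Young's inequality therefore bounds the $L^2$ norm of every other term by $C_pJ^{1/2}(1+J/\bar a)^{p-1}$. ∎

### One resonance

Call $h\in\mathcal H_m$ *narrowband* if its poles lie within $\Lambda^\beta/N$ of an $N$th root of unity $\zeta$, its *center*. Writing $\lambda_i=\zeta e^{s_i/N}$, we have
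$$h_j=N^{-1}\zeta^jf(j/N),\tag{8}$$
where $f$ has poles $s_i$ with $|s_i|\le2\Lambda^\beta$.

**Lemma 8.** *There is a constant $\beta_1>\beta+1$ with the following property. If $h$ is narrowband, $\operatorname{Re}s_i\le-\eta$ and $J(f)\le\Lambda^2$, then, uniformly,*
$$V(h)=\mathcal V(f)+o(1),\qquad -\log\mathbb Ee^{-S(h)}\ge\tfrac12J(f)-O(\log\Lambda).$$
*If the center is generic, meaning at distance more than $\Lambda^{\beta_1}/N$ from $\pm1$, then*
$$-\log\mathbb Ee^{-S(h)}=J(f)+O(\log\Lambda).$$

*Proof.* In the triangular realization above, all entries are $\Lambda^{O(1)}$ and all $\delta_i\ge\eta$. So $f$ and $f'$ have $L^1(0,\infty)$ norms $\Lambda^{O(1)}$. The first claim follows because $V(h)$ is a Riemann sum for $\mathcal V(f)$.

Let $T=(h_{t-j})$ be the $N\times N$ lower triangular convolution matrix. Then
$$\mathbb Ee^{-S(h)}=\det(I+T^*T+\overline{T^*T})^{-1/2}.$$
Adding the matrix $(\sum_{l\ge1}h_{t-j+lN})$, which has rank at most $m$, makes $T$ circulant. All norms involved are $\Lambda^{O(1)}$, so by interlacing the log-determinant changes by $O(\log\Lambda)$. It becomes $\sum_l\log w(2\pi l/N)$, where
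$$w(\theta)=1+|h(e^{i\theta})|^2+|h(e^{-i\theta})|^2 .$$
Since $w$ is a trigonometric rational function of bounded degree, $\log w$ has total variation $O(\log\Lambda)$. Consequently,
$$-\log\mathbb Ee^{-S(h)}=\frac N{4\pi}\int_{-\pi}^{\pi}\log w\,d\theta+O(\log\Lambda).\tag{9}$$

Put $\psi(\xi)=h(\bar\zeta e^{-i\xi/N})$. For $|\xi|\le\pi N$, summation by parts and the Riemann sum estimate give
$$|\psi(\xi)|+|\hat f(i\xi)|\le\frac{\Lambda^{O(1)}}{|\xi|},\qquad |\psi(\xi)-\hat f(i\xi)|\le\frac{\Lambda^{O(1)}(1+|\xi|)}N .$$
The bound on $\hat f$ holds for all $\xi$. For large $\beta_1$, the range $|\xi|>\Lambda^{\beta_1}$ therefore contributes $o(1)$ to the integrals of $|\psi|^2$ and $|\hat f|^2$. Taken alone, the remaining window contributes $J(f)/2+o(1)$ to (9), and so does its mirror image. For a generic center the two windows are disjoint. ∎

Define
$$\Phi_p(x)=v_p(a)\Big(\frac{4x}{2p-1}\Big)^{2p-1},\qquad\text{so that}\qquad \Phi_p(\Lambda)\asymp(\Lambda/\bar a)^{2p-1}.$$
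Let $h\ne0$ be deterministic and narrowband, of order at most $p$, with $\operatorname{Re}s_i\le-a-\eta$. Rescaling $h$ does not change $V/S$, so we may prescribe $J=J(f)$.

Suppose the center is generic. Fix $\epsilon>0$, let $\epsilon\Lambda\le x\le2\Lambda$, and take $J=2px/(2p-1)$. Markov's inequality and Lemma 8 give $\Pr(S\le J/(2p))\le\Lambda^{O(1)}e^{-x}$. Lemma 7 gives $V\le(1+o(1))4^{p-1}(J/p)^{2p}v_p(a)$. Hence
$$\Pr\big(V/S\ge(1+\epsilon)\Phi_p(x)\big)\le\Lambda^{O(1)}e^{-x}.\tag{10}$$

For any other center, take $J=(\log\Lambda)^2$. Outside an event of probability $e^{-J/5}$ we have $S\ge J/4$, and then
$$V/S\le C(1+J/\bar a)^{2m-1}=o(\Lambda/\bar a).$$

For each center, the narrowband sequences with poles in $|\lambda|<e^{-a/N}$ have a $C\eta$-net of size $\Lambda^{O(1)}$. We may assume $\operatorname{Re}s_i\le-a-\eta$ on the net, because multiplying $\varrho\lambda_i$ by $e^{-\eta/N}$ moves it a hyperbolic distance $O(\eta)$. There are $N$ centers, and only $\Lambda^{O(1)}$ of them are not generic. Take $x=(1+\epsilon)\Lambda$, apply a union bound and (7), and let $\epsilon\to0$ slowly. W.h.p., every such sequence of order $p\ge1$ satisfies
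$$\frac{V(h)}{S(h)}\le\begin{cases}(1+o(1))\,\Phi_p(\Lambda)&\text{if its center is generic},\\ o(\Lambda/\bar a)&\text{otherwise}.\end{cases}\tag{11}$$

### The upper bound

Let $h=\tilde g-g$ with $S(h)\le N\tau_N$. By Lemma 5(ii), $\tilde g\to g$ coefficientwise, uniformly over these models. Any limit of their monic degree-$L$ characteristic polynomials annihilates $g$, so it is divisible by the characteristic polynomial of $A$. Fix a disc $D_0$ about the origin, of radius less than one, with the plant's poles in its interior. For large $N$, it follows that $h$ has at most $L-n\le2k+1$ poles outside $D_0$.

There are at most $m^2$ numbers $1-|\lambda_i|$ and $|\lambda_i-\lambda_j|$ formed from the poles of $h$. Hence, for some $r=\Lambda^{\nu l}/N$ with $1\le l\le m^2+1$, none of them lies in $(r,\Lambda^\nu r]$. Call a pole *slow* if $1-|\lambda|\le r$. The relation $|\lambda-\lambda'|\le r$ is an equivalence relation on the poles, and a class containing a slow pole contains only slow poles.

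Partial fractions give $h=h^0+\sum_{i\ge1}h^i$, where each $h^i$ carries one slow class and $h^0$ carries the other poles. Apply Lemma 6 successively, with $\zeta=\lambda/|\lambda|$ for a pole $\lambda$ in each slow class. This gives
$$Q(h)=\sum_{i\ge0}Q(h^i)+O(S(h)/\Lambda),\qquad Q\in\{S,V\}.\tag{12}$$
Lemma 5(i) applies to $h^0$, and the other terms are narrowband. A slow class equal to its conjugate lies within $O(r)$ of $\pm1$, so its center is not generic. Any other slow class has a distinct conjugate, and so has at most $k$ poles. Now (11) and (12) give $R(L,a)\le(1+o(1))\Phi_k(\Lambda)$.

### The lower bound

Write $\mathsf T=\mathsf T_k$ and $\mathsf U=\mathsf U_{k-1}$ for the Chebyshev polynomials, and define
$$\mathcal J(\mu)=\frac1{2\pi}\int_{\mathbb R}\log\big(1+\mu z^2\mathsf U(z)^2\big)\frac{dz}{z^2},\qquad\mu>0 .$$
We claim that $\mathcal J(1)=k$ and $\mathcal J'(1)=\frac12$.

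Let $\Psi=\mathsf T+i\mathsf U$. The identity $\mathsf T^2-(z^2-1)\mathsf U^2=1$ gives $1+z^2\mathsf U^2=|\Psi|^2$ on $\mathbb R$. In the upper half-plane, $\mathsf U/\mathsf T=\mathsf T'/(k\mathsf T)$ has negative imaginary part. So all zeros $z_l$ of $\Psi$ lie in the open lower half-plane. Substituting $z=1/\xi$ and using $|\Psi(0)|=1$, we find
$$\mathcal J(1)=\sum_l|\operatorname{Im}z_l^{-1}|=\Big|\operatorname{Im}\frac{\Psi'(0)}{\Psi(0)}\Big|=|\mathsf T\mathsf U'-\mathsf U\mathsf T'|(0)=k .$$
Also $\mathcal J'(1)=\frac1{2\pi}\int\operatorname{Re}(i\mathsf U/\Psi)\,dz$. The function $i\mathsf U/\Psi$ is analytic in the upper half-plane and asymptotic to $i/z$. Closing the contour gives $\frac12$, which proves the claim.

Fix $\chi\in(0,1)$ and put $\kappa=2\chi\Lambda/(2k-1)$. Let $\hat f$ be (5) with $s$ replaced by $s+a+1/\Lambda$. For integers $N/8\le l\le3N/8$, define $h^l$ by (8) with $\zeta=e^{2\pi il/N}$. Since $\kappa/\bar a\to\infty$, the leading coefficient $2^{k-1}$ of $\mathsf U$ dominates $\mathcal V(f)$. Lemma 8 and dominated convergence give, uniformly in $l$,
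$$V(h^l)\sim4^{k-1}\kappa^{2k}v_k(a),\qquad \kappa^{-1}\log\mathbb Ee^{-\mu S(h^l)}\to-\mathcal J(\mu).$$
Under the law tilted by $e^{-S(h^l)}$, Chernoff's bound with $\mu$ near one shows that $S(h^l)/\kappa\to\frac12$ in probability. Undoing the tilt gives
$$\Pr\big(S(h^l)\le(\tfrac12+o(1))\kappa\big)\ge e^{-(k-1/2+o(1))\kappa}=N^{-\chi-o(1)}.\tag{13}$$

To obtain independent trials, keep only those $l$ that are multiples of $3b$, where $b=\lceil\Lambda^{\beta_2}\rceil$ and $\beta_2$ is a large constant. Let $\Pi_l$ project onto the discrete Fourier modes within $b$ of $l$. These are disjoint sets of positive frequencies, so the vectors $\Pi_lu$ are independent.

By summation by parts, the convolution matrix $T_l$ of $h^l$ maps a unit Fourier mode at cyclic distance $d$ from $l$ to a vector of norm at most $\Lambda^{O(1)}/d$. Therefore $\|T_l(I-\Pi_l)\|_F^2\le\Lambda^{O(1)}/b\le\Lambda^{-2}$, and
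$$\Pr(\|T_l(I-\Pi_l)u\|>1)\le2e^{-c\Lambda^2}.$$
So (13) also holds for the $N^{1-o(1)}$ independent variables $\|T_l\Pi_lu\|^2$. It follows that w.h.p. at least $N^{1-\chi-o(1)}$ indices satisfy $S(h^l)\le(\frac12+o(1))\kappa$.

For these indices, Lemma 6 shows that the real sequences $\Delta^l=h^l+\overline{h^l}$ satisfy
$$V(\Delta^l)/S(\Delta^l)\ge(1-o(1))(2\kappa)^{2k-1}v_k(a)=(1-o(1))\Phi_k(\chi\Lambda).\tag{14}$$
The model $g+t\Delta^l$ belongs to $\mathcal G_L(a)$, and it meets the tolerance for small $t$. Letting $\chi\uparrow1$ completes the proof. ∎

## Proof of Theorem 3

By scaling, take $\sigma=1$. Put
$$Z(h)=\sum_{t<N}\omega_{t+1}(h*u)_t,\qquad G(h)=Z(h)/\sqrt{S(h)} .$$
The model $g+h$ passes exactly when $S(h)\le2Z(h)$. For deterministic real $h\ne0$ of bounded order, $G(h)$ is standard normal and independent of $u$. The limit claimed for $NE_{\rm fresh}$ is
$$M_N=\max_{0\le x\le\Lambda}8x\,\Phi_k(\Lambda-x)=2v_k(a)(2\Lambda/k)^{2k},$$
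where the maximum is attained at $x=\Lambda/(2k)$.

**Lower bound.** Use (14) with $\chi=1-1/(2k)$ and $\beta_2>\nu+2$. Lemma 6, applied after normalizing both sequences, shows that the outputs of distinct $\Delta^l$ have normalized inner products $o(1)$. Given $u$, we thus have $N^{1/(2k)-o(1)}$ standard normal variables $G(\Delta^l)$ with correlations $o(1)$.

By Slepian's comparison with an equicorrelated family, w.h.p. one of them is at least $(1-o(1))\sqrt{\Lambda/k}$. Scale that $\Delta^l$ so that $S=4G^2$. The resulting model passes, and (14) gives $V\ge(1-o(1))M_N$.

**Upper bound.** First, w.h.p. $|G|\le C\sqrt\Lambda$ throughout $\mathcal H_{2m}$. To see this, take a union bound over an $N^{-1}$-net of size $N^C$. Then extend using $|Z(h-h')|\le\|\omega\|\sqrt{S(h-h')}$, (3) and Lemma 5(ii).

This has two consequences. By (7), moving to a point of a $C\eta$-net changes $G$ by $o(1)$. Also, every passing model has $S(h)\le C\Lambda$, so the pole count and the decomposition (12) apply to it.

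Unless some slow class has $k$ poles, a distinct conjugate and a generic center, (11) gives $V(h)=o(M_N)$. In the remaining case, write $h=\Delta+h'$, where $\Delta=h^1+\overline{h^1}$ carries that class and its conjugate. The real sequence $h'$ has at most one pole outside $D_0$, and any such pole is real. Hence $V(h')=o(M_N)$.

The segment $[-\varrho,\varrho]$ has hyperbolic length $O(\Lambda)$, so the possible $h'$ have a $C\eta$-net of size $\Lambda^{O(1)}$. W.h.p., uniformly,
$$2Z(h')-S(h')\le G(h')^2=o(\Lambda).$$
Lemma 6 gives $S(h)=S(\Delta)+S(h')+O(1)$. Passing therefore forces $2Z(\Delta)-S(\Delta)\ge-o(\Lambda)$, and hence $S(\Delta)\le4G(\Delta)^2+o(\Lambda)$. Using Lemma 6 again,
$$V(h)\le4G(\Delta)^2\,\frac{V(h^1)}{S(h^1)}+o(M_N).$$

It remains to bound this product on the net of $N\Lambda^{O(1)}$ choices of $h^1$. Fix a small $\epsilon$ with $1/\epsilon$ an integer. W.h.p., $G(\Delta)^2/2<(1+\epsilon)\Lambda$ on the net. For each $x\in\epsilon\Lambda\mathbb Z\cap[0,\Lambda]$, independence and (10) give
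$$\Pr\Big(\tfrac12G(\Delta)^2\ge x,\ \ \frac{V(h^1)}{S(h^1)}\ge(1+\epsilon)\Phi_k\big((1+2\epsilon)\Lambda-x\big)\Big)\le\Lambda^{O(1)}N^{-1-2\epsilon}.$$
W.h.p. none of these events occurs. Choosing $x\le G(\Delta)^2/2<x+\epsilon\Lambda$ bounds the product by
$$8(1+\epsilon)(x+\epsilon\Lambda)\,\Phi_k\big((1+2\epsilon)\Lambda-x\big)\le(1+O(\epsilon))M_N .$$
Let $\epsilon\to0$. ∎

## Proof of Theorem 4

**Lower bound.** For $s\to\infty$ with $s=o(N)$, put
$$\mathcal M(s)=\frac1{2\pi}\int_0^{2\pi}\log|u(e^{-s/N+i\theta})|\,d\theta .$$
The values $u(e^{-s/N+i\theta})$ have variance asymptotic to $N/(2s)$. After normalization, the values at almost every pair of angles converge to independent standard complex Gaussians. Their log-moduli are uniformly bounded in $L^4$, because each value has a real Gaussian component of variance at least $\frac12$. A second moment calculation gives
$$\mathcal M(s)=\tfrac12\log(N/s)+\text{const}+o(1)\qquad\text{w.h.p.}$$
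This is not affine at the three points $s,2s,3s$. By Jensen's formula, $u(q)$ has a zero $q_0=\bar\zeta e^{-s'/N}$ with $|\zeta|=1$ and $s\le s'\le3s$.

Let $h_j^\circ=q_0^{-j}$. Since $u(q_0)=0$,
$$(h^\circ*u)_t=-\sum_{t<j<N}u_jq_0^{\,j-t}.$$
This is a convolution of $u$ with a sequence of squared norm at most $N$. Hence $S(h^\circ)\le CN^2\Lambda$. On the other hand, the indices $N/2\le j\le3N/4$ give $V(h^\circ)\ge cN^2e^{s}$.

Both $S$ and $V$ add over real and imaginary parts, so one of those parts has at least the same ratio. Taking $s=N/\Lambda$ proves the remark on unstable models in Section 3.3.

For stable models, put $k=\lfloor(L-n)/2\rfloor$, $s=k/12$ and
$$h_j=\zeta^j\sum_{p<k}\frac{(s'j/N)^p}{p!}.$$
For $j<N$ we have $|h_j-h_j^\circ|\le e^{s'}s'^k/k!\le(e^{5/4}/4)^k\le1$. By (3), $h$ obeys the same bounds on $S$ and $V$. Multiply $h_j$ by $r^j$, with $r<1$ close to one, and add a small multiple of its real or imaginary part to $g$. This gives a model in $\mathcal G_L(0)$ with ratio at least $ce^{k/12}/\Lambda\ge e^{L/25}/\Lambda$.

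**Upper bound.** Fix $\epsilon>0$ and put $m=\max(L+n,\lceil\epsilon\Lambda\rceil)$. It suffices to show that w.h.p. $V\le e^{12m}S$ on $\mathcal H_m$. Let $r_1=e^{-m/N}$ and $r_2=e^{-10m/N}$, and normalize so that $\|h\|_{r_2}=1$.

Expand $h(r_2q)$ in the basis $\phi_i$ with poles $\mu_i=r_2\lambda_i$. If $|w|=1$ and $q=(r_1/r_2)w$, then $|1-\mu_iq|\ge1-r_1$. For large $N$ it follows that
$$\max\{|q-\bar\mu_i|,\ |1-\mu_iw|\}\le|1-\mu_iq|+2(r_1/r_2-1)\le20\,|1-\mu_iq| .$$
Hence $|\phi_i(q)|\le20^m|\phi_i(w)|$, and
$$\|h\|_{r_1}\le\sqrt m\,20^m\le40^m.\tag{15}$$
Extending $u$ by zero, we obtain
$$V(h)\le Ne^{2m}40^{2m},\qquad \sum_{t\ge N}r_2^{2t}|(h*u)_t|^2\le e^{-18m}\,CN\Lambda\,40^{2m}\le Ne^{-3m}.\tag{16}$$

Let $\mathcal B=\{\theta:|u(r_2e^{i\theta})|\le e^{-m}\sqrt N\}$, and divide the circle into $N$ equal arcs. We claim that w.h.p. $\mathcal B$ occupies at most a fraction $1/(4m)$ of every arc.

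Grant this for the moment. Each kernel $P_{\mu_i}$ varies by a factor $1+o(1)$ on an arc. By (4), $\mathcal B$ then carries at most half the mass of $|h(r_2e^{i\theta})|^2$. Therefore $\|h*u\|_{r_2}^2\ge\frac12Ne^{-2m}$. With (16), this gives $S(h)\ge\frac14Ne^{-2m}$ and $V/S\le4e^{4m}40^{2m}\le e^{12m}$.

To prove the claim, fix $d=\lceil4/\epsilon\rceil$ and an arc $I$. Take $\theta_1,\dots,\theta_d\in I$ separated by at least $|I|/(16dm)$, and form the $d\times N$ matrix
$$M=N^{-1/2}\big(r_2^je^{ij\theta_l}\big)_{l,j}.$$
Let $b=\lfloor N/(dm)\rfloor$, and group the first $db$ columns by their residue modulo $b$. Up to diagonal factors, each group is a Vandermonde matrix whose nodes $e^{ib\theta_l}$ are separated by at least $c_dm^{-2}$. The weights $r_2^j$ in these columns are at least $e^{-10}$. Summing the $b$ Gram matrices shows that $\sigma_d(M)\ge m^{-O(d)}$.

Since $\operatorname{Re}(M^*M)\succeq\frac12M^*M$, the real quadratic form $\|Mu\|^2$ has $d$ eigenvalues of size at least $m^{-O(d)}$. Hence
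$$\Pr(\theta_1,\dots,\theta_d\in\mathcal B)\le m^{O(d^2)}e^{-dm}.$$
If $\mathcal B$ occupies more than a fraction $1/(4m)$ of $I$, then separated tuples from $\mathcal B$ occupy at least a fraction $(8m)^{-d}$ of $I^d$. By Markov's inequality, this has probability at most $m^{O(d^2)}e^{-dm}\le N^{-2}$. A union bound over the arcs proves the claim. ∎
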